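# Characteristic Properties of Type III\* Methods and Their Weighted Variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** LaMotte (2024) established what Type III\* sums of squares test and how that depends on cell sample sizes, empty cells, and covariates. Converses are proved here, for methods that choose estimable functions in designs of every size. In the general linear model $X=(X_0,X_1,X_2)$, Type III\* is the only method that (1) tests $X_1$ adjusted for $X_0$ with Type II degrees of freedom, (2) continues to test a function after observations are lost if it is still estimable, and (3) ignores the order and signs of the columns of $X_2$. For a non-intercept effect in any dummy-variable model, with arbitrary covariates allowed and (3) replaced by invariance to relabeling of levels, the methods with these properties are exactly the nonnegatively weighted versions of Type III\* and their lexicographic limits. In saturated $f$-factor models without covariates, such a method is Type III\* in every design if it is Type III\* in the $2^f$ table with one empty cell. For two factors that proviso is unnecessary.

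## 1 Introduction

In a balanced factorial experiment, nobody has to decide what a line of the analysis of variance (ANOVA) table should test. With unequal cell sample sizes a decision is needed, and Yates (1934) supplied one for tables with every cell filled. With empty cells the classical contrasts may not be estimable, and something must take their place. The Type III method of SAS (Goodnight 1976) makes that substitution automatically. Its choice has often seemed arbitrary: Milliken and Johnson (1984, p. 185) saw no reasonable interpretation for it.

LaMotte (2017, 2020) gave an explicit formula for the method. LaMotte (2024) calls it Type III\*, because it differs from SAS's output in some nested designs, and proves its basic properties. The Type III\* sum of squares (SS) has Type II degrees of freedom. It tests the estimable part of the target ANOVA effect, and tests exactly that effect if all of it is estimable. What it tests is unaffected by positive cell sample sizes and, under a direct-sum condition, by covariates. The additional contrasts that it tests when the target is not estimable are called *lagniappe* contrasts there. That paper closes with Goodnight's question of whether these are the functions that ought to be used.

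Those results do not say whether other methods would serve equally well. LaMotte (2020) notes that many other choices give different hypotheses with the same degrees of freedom. SAS's documentation asks that designs with the same estimable functions receive the same hypothesis, but that principle does not determine a method either.

The objective here is to turn the known properties into necessary and sufficient conditions. The central condition is *heredity*: a function tested with all the data is still tested after some observations are lost, provided that it remains estimable. It is combined with a condition on degrees of freedom and a symmetry condition. Methods are required to be defined for designs of every size. There are three main results.

- **Proposition 4.** In the general linear model, with symmetry in the order and signs of the columns of $X_2$, the three conditions hold iff the method is Type III\*.
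- **Proposition 6.** For a non-intercept effect in any dummy-variable (DV) model, with arbitrary covariates allowed and symmetry only in the names of levels, they hold iff the method is a nonnegatively weighted Type III\* or a lexicographic limit of such methods.
- **Proposition 9.** For a non-intercept effect in a saturated model without covariates, a method satisfying them is Type III\* everywhere if it is Type III\* in one specified design. With two factors it is always Type III\*.

That Type III\* satisfies the conditions follows quickly from its known description. The converses are the new part.

Heredity is a form of Nash's (1950) independence of irrelevant alternatives. Csiszár (1991) characterized least squares among rules for selecting a point from an affine set, using such a condition along with continuity, locality, and other postulates. Kakutani and Mackey (1944) obtained an inner product from an involutive, order-reversing complementation of subspaces. No continuity, locality, or involution is assumed here. The ratios in the proof of Proposition 3 adapt an idea from Luce's (1959) choice theory. None of the theorems of those works is used.

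For a matrix $A$, the symbols $A'$, $\mathrm{sp}(A)$, and $\mathbf P_A$ denote its transpose, its column space, and the orthogonal projection onto that space. The symbol $\oplus$ denotes a direct sum, not necessarily orthogonal. Coordinate vectors are $e_i$, and $\mathbf 1_a$ is an $a$-vector of ones.

## 2 What Singles Out Type III\* in the General Linear Model

A *design* is a matrix $X=(X_0,X_1,X_2)$, with the order of its rows disregarded. The blocks may have any numbers of columns. So that designs of different sizes can be compared, each block is regarded as padded with infinitely many zero columns.

Let $F$ be the space of pairs $g=(g_1,g_2)$ of finitely supported sequences, representing the functions $g_1'\beta_1+g_2'\beta_2$. Let $Z=\{g\in F:g_1=0\}$. The estimable functions that do not involve $\beta_0$ form the space

$$R(X)=\{(X_1'h,\,X_2'h): X_0'h=0\}.$$

A *method* assigns to each design a subspace $L(X)\subseteq R(X)$ of functions to be tested. Its SS is the usual one for the hypothesis that they all vanish. Consider these properties.

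- **P1 (adjustment).** $R(X)=L(X)\oplus[R(X)\cap Z]$.
- **P2 (heredity).** If $\tilde X$ consists of some of the rows of $X$, then $L(X)\cap R(\tilde X)\subseteq L(\tilde X)$.
- **P3 (symmetry).** Permuting columns of $X_2$, or changing their signs, changes $L(X)$ only by the same operation on the entries of $g_2$.

Let $X_{1|0}=(I-\mathbf P_{X_0})X_1$. The map $g\mapsto g_1$ takes $R(X)$ onto $\mathrm{sp}(X_{1|0}')$, with kernel $R(X)\cap Z$. So P1 says that the hypothesis has the Type II degrees of freedom, $\mathrm{rank}(X_{1|0})$, and reduces to $X_{1|0}\beta_1=0$ when $\beta_2=0$.

To define Type III\*, let the columns of $N_{01}$ span $\mathrm{sp}(X)\cap\mathrm{sp}(X_0,X_1)^\perp$. Put $X_{2*}=X_2X_2'N_{01}$, $X_*=(X_0,X_1,X_{2*})$, and $P_3=\mathbf P_{X_*}-\mathbf P_{(X_0,X_{2*})}$. The SS $y'P_3y$ tests $P_3X\beta=0$. In the original parameters, its functions are $L^*(X)=\mathrm{sp}[(X_1,X_2)'P_3]$. The formula in the next proposition restates the derivation in LaMotte (2020).

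**Proposition 1.** *With $R=R(X)$, $L^*(X)=R\cap(R\cap Z)^\perp$. Consequently Type III\* satisfies P1, P2, and P3.*

**Proof.** If $h\in\mathrm{sp}(X)$ is orthogonal to $\mathrm{sp}(X_*)$, then $h\in\mathrm{sp}(N_{01})$, and so $h'X_2X_2'h=0$. Thus $X'h=0$ and $h=0$. Hence $\mathrm{sp}(X_*)=\mathrm{sp}(X)$, and $\mathrm{sp}(P_3)$ consists of the $h\in\mathrm{sp}(X)$ with $X_0'h=0$ and $(X_2'h)'X_2'N_{01}=0$. Since $R\cap Z=\{0\}\times\mathrm{sp}(X_2'N_{01})$, the formula follows.

P1 and P3 are immediate from it. Deleting rows can only shrink $R$, and with it $R\cap Z$, which gives P2. ■

The first two steps toward the converse are needed again for DV models, so the features of the setting that they use are listed explicitly.

**F1.** The quotient $F/Z$ is infinite-dimensional. Given a finite-dimensional subspace $R\subseteq F$ and any two designs, there is a design $X^\circ$ with $R(X^\circ)=R$ such that appending its rows to either design adds $R$ to that design's space.

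Here one may take the rows of $X^\circ$ to be $(0,g_1',g_2')$, with $g$ running through a spanning set of $R$.

**Proposition 2.** *Assume F1, P1, and P2.*

*(a) $L(X)$ depends only on $R=R(X)$. Written as $L(R)$, it is defined for every finite-dimensional $R\subseteq F$, and $L(R)\cap\tilde R\subseteq L(\tilde R)$ whenever $\tilde R\subseteq R$.*

*(b) For each nonzero $z\in Z$ there is a unique linear functional $\lambda_z$ on $F$ such that $\lambda_z(z)=1$ and $\lambda_z$ vanishes on $L(R)$ whenever $z\in R$. In particular, $\lambda_{tz}=\lambda_z/t$ for $t\ne0$.*

*(c) If $\lambda_y$ and $\lambda_z$ are linearly independent, then $y+z\neq0$ and $\lambda_{y+z}$ is a linear combination of them.*

**Proof.** (a) If deleting rows leaves $R$ unchanged, it leaves $L$ unchanged, because P2 gives an inclusion and P1 gives equal dimensions. Now suppose $R(\tilde X)\subseteq R(X)=R$, and take $X^\circ$ from F1. With $\cup$ denoting the pooling of rows,
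$$L(X)=L(X\cup X^\circ)=L(X^\circ)=L(\tilde X\cup X^\circ).$$
By P2, $L(X)\cap R(\tilde X)\subseteq L(\tilde X)$, with equality if $R(\tilde X)=R$.

(b) Fix a finite-dimensional $N\subseteq Z$. For $g\notin Z$, let $\pi(g)$ be the unique member of $N$ with $g-\pi(g)\in L(N+\mathrm{sp}(g))$. Suppose $R\cap Z=N$ and $g\in R\setminus Z$, and write $g=l+n$ with $l\in L(R)$ and $n\in N$. By (a), $l\in L(N+\mathrm{sp}(g))$, so $n=\pi(g)$. It follows that $\pi(tg)=t\pi(g)$ for $t\neq0$, and that $\pi(g+h)=\pi(g)+\pi(h)$ when $g$ and $h$ are linearly independent modulo $Z$.

For any $v\in F$, choose $g\notin Z+\mathrm{sp}(v)$ and set $\Pi_Nv=\pi(v+g)-\pi(g)$. If $g$ and $h$ are independent modulo $Z+\mathrm{sp}(v)$, then
$$\pi(v+g)+\pi(h)=\pi(v+g+h)=\pi(v+h)+\pi(g).$$
Any two choices of $g$ can be compared in this way with a third, so $\Pi_N$ is well defined. It agrees with $\pi$ outside $Z$.

Using $tg$ for $tv$ shows that $\Pi_N$ is homogeneous. It is additive because, for $g\notin Z+\mathrm{sp}(u,v)$,
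$$\Pi_N(u+v)=[\pi(u+v+g)-\pi(v+g)]+[\pi(v+g)-\pi(g)]=\Pi_Nu+\Pi_Nv.$$
Also $\pi(n+g)=n+\pi(g)$ for $n\in N$. Thus $\Pi_N$ is a linear projection of $F$ onto $N$.

Define $\lambda_z$ by $\Pi_{\mathrm{sp}(z)}g=\lambda_z(g)z$. If $z\in R$ and $0\ne g\in L(R)$, then $g\notin Z$ and $g\in L(\mathrm{sp}(z,g))$, so $\lambda_z(g)=0$. For uniqueness, if $g\notin Z$ then $L(\mathrm{sp}(z,g))$ is spanned by some $g-tz$, which forces $\lambda_z(g)=t$. Such vectors $g$ span $F$.

(c) By (b), $y$ and $z$ are linearly independent. Let $N=\mathrm{sp}(y,z)$. The kernel of $\Pi_N$ has codimension 2. It is not contained in $Z$, so it is spanned by its members outside $Z$. Each such member $g$ lies in $L(N+\mathrm{sp}(g))$. Therefore $\lambda_y$, $\lambda_z$, and $\lambda_{y+z}$ all vanish on that kernel, and the claim follows. ■

The next step uses symmetry.

**F2.** Each $g\in F$ has a finite set of *labels*, drawn from finitely many infinite classes. The labels of a linear combination are among those of its terms. A *relabeling* $\sigma$ permutes finitely many labels, each within its class. Relabelings act linearly on $F$, preserve $Z$, and satisfy $L(\sigma R)=\sigma L(R)$. The vector $\sigma g$ depends only on what $\sigma$ does to the labels of $g$, and its labels are their images.

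Call $\sigma g$ a *copy* of $g$, and call two vectors *separated* if they have no label in common. Uniqueness in Proposition 2(b) gives $\lambda_{\sigma z}(\sigma g)=\lambda_z(g)$.

**F3.** If $y$ and $z$ are separated nonzero members of $Z$, then $\lambda_z(y)=0$.

In the general linear model, let the labels of $g$ be the positions of the nonzero entries of $g_2$. Then P3 gives F2. It also gives the identity $\lambda_{\sigma z}(\sigma g)=\lambda_z(g)$ for sign changes $\sigma$. Changing signs at the labels of $y$ fixes $z$ and negates $y$, which gives F3.

**Proposition 3.** *Assume P1, P2, and F1–F3. Let $v_1,\dots,v_m$ be nonzero members of $Z$, and let $V$ be the span of all their copies. There is a bilinear form $B$ on $V\times F$, invariant under relabelings, such that $B(v_i,v_i)=1$ for some $i$ and*
$$B(z,\cdot)=B(z,z)\,\lambda_z\qquad\text{for all nonzero } z\in V. \tag{1}$$

**Proof.** *Ratios.* For separated nonzero $x,z\in Z$, F3 and Proposition 2(c) give $\lambda_{x+z}=p\lambda_x+q\lambda_z$ with $p+q=1$. Put $\rho(z,x)=q/p$, with value $\infty$ if $p=0$. Any separated pair of copies of $x$ and $z$ is the image of $(x,z)$ under a single relabeling. So $\rho$ does not depend on the copies used, and this defines it for all nonzero pairs. Moreover,
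$$\rho(x,x)=1,\qquad \rho(x,z)=1/\rho(z,x),\qquad \rho(tz,tx)=\rho(z,x)\quad(t\ne0). \tag{2}$$
The first identity holds because two separated copies can be exchanged by a relabeling that fixes all other labels.

If $\rho(y,z)$ and $\rho(z,x)$ are finite, then
$$\rho(y,x)=\rho(y,z)\,\rho(z,x). \tag{3}$$
To see this, take $x,y,z$ pairwise separated. By Proposition 2(c), $\lambda_{x+y+z}$ is a combination of $\lambda_{x+z}$ and $\lambda_y$. It therefore equals $p_x\lambda_x+p_y\lambda_y+p_z\lambda_z$ with $p_z=\rho(z,x)p_x$. Grouping $y$ with $z$ gives $p_y=\rho(y,z)p_z$. Hence $p_x\ne0$, and grouping $x$ with $y$ gives $\rho(y,x)=p_y/p_x$.

*Additivity.* Fix a nonzero $x\in Z$. Let $V_x$ consist of $0$ and all $z$ for which $\rho(z,x)$ is finite. On $V_x$ put $b_z=\rho(z,x)\lambda_z$, with $b_0=0$.

Let $y,z\in V_x$. Choose copies $x_1,x_2$ of $x$ separated from each other and from both $y$ and $z$. Then $\lambda_{x_1+y}$ and $\lambda_{x_2+z}$ are nonzero multiples of $\lambda_{x_1}+b_y$ and $\lambda_{x_2}+b_z$. These are independent, as their values at $x_1$ and $x_2$ show. Thus
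$$\lambda_{x_1+x_2+y+z}=s(\lambda_{x_1}+b_y)+t(\lambda_{x_2}+b_z).$$
Exchanging $x_1$ and $x_2$ shows that $s=t$, and so $s\ne0$.

The left side is also a combination of $\lambda_{x_1+y+z}$ and $\lambda_{x_2}$. Evaluation at $x_2$ shows that the coefficient of $\lambda_{x_2}$ in that combination is $s$. Therefore $\lambda_{x_1+y+z}$ is a nonzero multiple of $\lambda_{x_1}+b_y+b_z$. Since $b_y+b_z$ vanishes at $x_1$, this says that
$$y+z\in V_x\quad\text{and}\quad b_{y+z}=b_y+b_z, \tag{4}$$
including when $y+z=0$.

*Homogeneity.* Fix a nonzero $z\in Z$. Let $O=\{t\in\mathbb R:tz\in V_z\}$, and on $O$ put $\theta(t)=\rho(tz,z)/t$, with $\theta(0)=0$. By (4) with $x=z$, $O$ is closed under addition and $\theta$ is additive. By (2) and (3), $\rho(stz,z)=\rho(sz,z)\rho(tz,z)$ for nonzero $s,t\in O$. So $O$ is closed under multiplication and $\theta$ is multiplicative, with $\theta(1)=1$. By (2),
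$$t\notin O\ \Longrightarrow\ 1/t\in O\ \text{ and }\ \theta(1/t)=0.$$
In particular $-1\in O$, so $O$ is a ring and $\theta$ is a ring homomorphism.

Suppose $t\notin O$. Choose an integer $n>t^2$ and let $r=(n/t^2-1)^{1/2}$. Then $r^2\in O$ and $\theta(r^2)=-1$. If $r\in O$, then $\theta(r)^2=-1$. If $r\notin O$, then $1=\theta(r^2)\theta(1/r)^2=0$. Both are impossible, so $O=\mathbb R$.

Now $\theta$ fixes the rationals, and it is monotone because it takes squares to squares. Hence $\theta(t)=t$, that is, $\rho(tz,z)=t^2$. By (3), each $V_x$ is a subspace on which $b_{tz}=tb_z$.

*Conclusion.* By (2) and (3), the relation "$\rho(z,x)$ is finite" is total and transitive. So some $x$ among the $v_i$ has all the $v_j$ in $V_x$, and then $V\subseteq V_x$. The form $B(z,g)=b_z(g)$ is bilinear and invariant. It satisfies $B(z,z)=\rho(z,x)$, which gives (1) and $B(x,x)=1$. ■

**Proposition 4.** *A method defined for all partitioned designs $X=(X_0,X_1,X_2)$ satisfies P1, P2, and P3 iff it is Type III\*.*

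**Proof.** Proposition 1 gives one direction. For the other, write $e_i$ for $(0,e_i)\in Z$, and let $\sigma$ change the sign of the $i$-th entry $g_{2i}$ of $g_2$. Then $\lambda_{e_i}(g)=\lambda_{-e_i}(\sigma g)=-\lambda_{e_i}(\sigma g)$. Hence
$$2\lambda_{e_i}(g)=\lambda_{e_i}(g-\sigma g)=2g_{2i}.$$
Apply Proposition 3 to the single vector $e_1$, so that $V=Z$. By invariance and (1), $B(e_i,g)=g_{2i}$ for all $i$, and therefore $B(z,g)=z_2'g_2$. By (1) and Proposition 2(b), $L(R)\subseteq R\cap(R\cap Z)^\perp$. The dimensions are equal by P1. ■

None of the three properties can be dropped. The method $L(X)=R(X)$ fails only P1. Type II fails only P2. Giving the entries of $g_2$ unequal positive weights in the inner product of Proposition 1 fails only P3.

## 3 Dummy Variable Models and Invariant Forms

A method intended only for factorial models need not treat the columns of two different interactions alike. It is more natural to ask only that it ignore the names of levels.

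With $f$ factors, identify effects with subsets $S\subseteq\{1,\dots,f\}$. Levels are positive integers, and a *cell* is an $f$-tuple $u$ of levels. An *array* $c$ is a finitely supported real function on cells, and $\mathbb R^D$ is the space of arrays supported in a finite set $D$. The *margin* $c_S$ is obtained by summing $c$ over the factors not in $S$.

A DV model is any list $\mathcal J$ of effects, with cell means $\eta_u=\sum_{S\in\mathcal J}\beta_S(u_S)$. The function $c'\eta$ has coefficient vector $g(c)=(c_S:S\in\mathcal J)$. Let $\bar{\mathcal J}$ be the set of effects contained in members of $\mathcal J$. By further summation, $g=g(c)$ determines $g_S=c_S$ for every $S\in\bar{\mathcal J}$.

Fix a designated effect $T\in\mathcal J$ with $T\neq\emptyset$, and put
$$\mathcal J_0=\{S\in\mathcal J:S\not\supseteq T\},\qquad \mathcal J_1=\{T\},\qquad \mathcal J_2=\{S\in\mathcal J:S\supsetneq T\}.$$
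A design is now a finite list of observations, each with a cell and with values of any number of covariates. Unused covariates are zero columns. The dummy variables of $\mathcal J_i$ go into $X_i$. The covariates, which may include factor-by-covariate terms, go into $X_0$. Take
$$F=\{g(c):c_S=0\text{ for all }S\in\mathcal J_0\},\qquad Z=\{g\in F:g_T=0\}.$$
Properties P1 and P2 keep their meanings, and P3 is replaced as follows.

- **P3′.** Relabeling the levels of the factors in a design changes $L$ only by the same relabeling.

Call $\mathcal V\subseteq\bar{\mathcal J}$ an *upper set* if it includes every member of $\bar{\mathcal J}$ that contains one of its members. For such a set let
$$Z_{\mathcal V}=\{g(c):c_S=0\text{ for all }S\in\bar{\mathcal J}\setminus\mathcal V\}.$$
Then $F=Z_{\mathcal W}$ and $Z=Z_{\mathcal U}$, where
$$\mathcal W=\bar{\mathcal J}\setminus\bar{\mathcal J}_0,\qquad \mathcal U=\bar{\mathcal J}\setminus(\bar{\mathcal J}_0\cup\bar{\mathcal J}_1).$$
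The set $\mathcal U$ includes $\mathcal J_2$, and each of its members is nonempty and contained in a member of $\mathcal J_2$. In a *self-contained* model, one with $\mathcal J=\bar{\mathcal J}$, it equals $\mathcal J_2$.

A *table* is a set $\Omega=\prod_k\{1,\dots,a_k\}$ with every $a_k\ge2$. On it, the DV matrix $E_S$ is the Kronecker product with $k$-th term $I$ for $k\in S$ and $\mathbf 1_{a_k}$ otherwise, so that $c_S=E_S'c$. The ANOVA projection $H_S$ has $k$-th term $I-\mathbf 1\mathbf 1'/a_k$ for $k\in S$ and $\mathbf 1\mathbf 1'/a_k$ otherwise. The $H_S$ are nonzero, mutually orthogonal, and sum to $I$. Write $H_{\mathcal V}=\sum_{S\in\mathcal V}H_S$. Expanding the products gives
$$E_SE_S'=m_S\sum_{\tilde S\subseteq S}H_{\tilde S},\qquad m_S=\prod_{k\notin S}a_k. \tag{5}$$

For real weights $w_S$ that vanish outside $\mathcal U$, define
$$B_w(g,\tilde g)=\sum_{S\in\mathcal U}w_S\,g_S'\tilde g_S.$$
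On a table, (5) gives $B_w(g(c),g(\tilde c))=c'Q\tilde c$, where
$$Q=\sum_S\gamma_SH_S,\qquad \gamma_S=\sum_{\tilde S\supseteq S}m_{\tilde S}w_{\tilde S}. \tag{6}$$
Finally, let $d^S$ be the product array with $k$-th term $e_1-e_2$ for $k\in S$ and $e_1$ otherwise.

**Proposition 5.** *Let $\mathcal V$ be an upper set.*

*(a) For each table $\Omega$, $Z_{\mathcal V}\cap g(\mathbb R^\Omega)=g(\mathrm{sp}(H_{\mathcal V}))$. This space is spanned by the vectors $g(d)$, where $d$ is a relabeled $d^S$ supported in $\Omega$ and $S\in\mathcal V$.*

*(b) If $\mathcal V\subseteq\mathcal U$, every bilinear form $B$ on $Z_{\mathcal V}\times F$ that is invariant under relabelings equals $B_w$ for weights supported on $\mathcal V$. Those weights are determined by the values of $B$ on $Z_{\mathcal V}\times Z_{\mathcal V}$.*

**Proof.** (a) By (5), $c_S=0$ iff $H_{\tilde S}c=0$ for all $\tilde S\subseteq S$. So $g(c)=g(H_{\bar{\mathcal J}}c)$, and this lies in $Z_{\mathcal V}$ iff $H_Sc=0$ for all $S\in\bar{\mathcal J}\setminus\mathcal V$. That is the first assertion. The second holds because the span of the relabeled $d^S$ in $\Omega$ contains $\mathrm{sp}(H_S)$, while their $\tilde S$-margins vanish unless $\tilde S\supseteq S$.

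(b) On a table, consider the form $B(g(H_{\mathcal V}c),g(H_{\mathcal W}\tilde c))$. By invariance, its matrix entry at two cells depends only on the set of factors in which the cells agree. Such matrices form a space of dimension $2^f$, of which the $H_S$ are a basis. The matrix is therefore $\sum_{S\in\mathcal V}\gamma_SH_S$, with coefficients determined by $B$ on $Z_{\mathcal V}\times Z_{\mathcal V}$.

The equations in (6) for $S\in\mathcal V$ are triangular, so they have exactly one solution $w$ supported on $\mathcal V$. The solution for a larger table also represents $B$ on a smaller one. By uniqueness, $w$ is the same for all tables. ■

## 4 What Hereditary Methods Test in DV Models

A *weighting scheme* is a sequence $\mathbf w=(w^1,\dots,w^r)$ formed as follows. Start with $\mathcal V_1=\mathcal U$. If $\mathcal V_i$ is not empty, choose nonnegative weights $w^i$ on $\mathcal V_i$ that sum to 1. Obtain the upper set $\mathcal V_{i+1}$ by removing every effect contained in an effect of positive weight. Stop when $\mathcal V_{r+1}$ is empty. The scheme defines the method
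$$L_{\mathbf w}(R)=\{g\in R:\ B_{w^i}(z,g)=0\text{ for all }z\in R\cap Z_{\mathcal V_i},\ i=1,\dots,r\}.$$

By Proposition 1, Type III\* is the one-stage scheme with equal weights on $\mathcal J_2$, or the empty scheme if $\mathcal U$ is empty. Any one-stage scheme amounts to applying Type III\* with the blocks of $X_2$ taken to be the dummy variables of the effects $S\in\mathcal U$, multiplied by $\sqrt{w_S}$.

**Proposition 6.** *Fix any DV model $\mathcal J$ and any nonempty $T\in\mathcal J$. A method defined for all designs, with all numbers of levels and arbitrary covariates, satisfies P1, P2, and P3′ iff it is $L_{\mathbf w}$ for a weighting scheme $\mathbf w$. The scheme is unique.*

*In particular, Type III\* is the only such method iff $\mathcal U$ has at most one member. For a self-contained model, that means that at most one effect strictly contains $T$.*

**Proof.** *Sufficiency.* P2 and P3′ follow directly from the definition of $L_{\mathbf w}$. For P1, let $N_i=R\cap Z_{\mathcal V_i}$. For $z\in N_i$, the conditions $B_{w^i}(z,z)=0$, $z\in N_{i+1}$, and $B_{w^i}(z,\cdot)=0$ are equivalent. Stage $i$ therefore imposes at most $\dim N_i-\dim N_{i+1}$ independent conditions, and so $\dim L_{\mathbf w}(R)\ge\dim R-\dim N_1$. A member of $L_{\mathbf w}(R)\cap N_1$ lies successively in $N_2,\dots,N_{r+1}=\{0\}$. This proves P1.

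*Necessity.* First verify F1–F3. The relabelings of $g(d^T)$ lie in $F$. Their $T$-margins span an infinite-dimensional space, because $T\ne\emptyset$. So $F/Z$ is infinite-dimensional.

Given a finite-dimensional $R\subseteq F$, choose a table with $R\subseteq g(\mathbb R^\Omega)$, and put $C=\{c\in\mathbb R^\Omega:g(c)\in R\}$. Let $X^\circ$ have one observation in each cell of $\Omega$ and covariate columns spanning $C^\perp$, using covariates that do not occur in the two given designs. Adjustment for those covariates restricts the coefficients on the rows of $X^\circ$ exactly to $C$, whether or not $X^\circ$ is appended to one of the designs. Since $g(C)=R\subseteq F$, F1 follows.

Let the labels of $g$ be the factor levels that index its nonzero entries, with one class for each factor. Then P3′ gives F2.

For F3, let $y,z\in Z$ be separated. Every block $y_S$ has total zero, since all blocks have the same total and $y_T=0$. Averaging $y$ over all relabelings that permute only its own labels therefore gives $0$. Those relabelings fix $z$, so they preserve $\lambda_z$. Hence $\lambda_z(y)=0$.

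Now suppose that $\mathcal V=\mathcal V_i$ has been constructed and is not empty. Apply Proposition 3 to the vectors $g(d^S)$, $S\in\mathcal V$. By Proposition 5, their copies span $Z_{\mathcal V}$, and the resulting form is $B_w$ with $w$ supported on $\mathcal V$.

This form is symmetric, and $B_w(x,x)=1$ for some $x\in Z_{\mathcal V}$. If $B_w(z,z)<0$ for some $z\in Z_{\mathcal V}$, the form would be nondegenerate and indefinite on $\mathrm{sp}(x,z)$. That plane would contain a vector $v$ with $B_w(v,v)=0$ and $B_w(v,\cdot)\ne0$, contrary to (1). So $B_w$ is nonnegative definite on $Z_{\mathcal V}$.

For $S\in\mathcal V$, let $c$ be the product array with $k$-th term $e_1-e_2$ for $k\in S$ and $\mathbf 1_a/a$ otherwise. Then $g(c)\in Z_{\mathcal V}$, and
$$0\le B_w(g(c),g(c))=2^{|S|}\sum_{\tilde S\supseteq S}w_{\tilde S}\,a^{-|\tilde S\setminus S|}.$$
Letting $a\to\infty$ gives $w_S\ge0$. Since $w\neq0$, it can be normalized to give $w^i$. By (1) and Proposition 2(b), every member of $L(R)$ satisfies the conditions of stage $i$.

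Each stage removes at least one effect, so the construction ends with a scheme such that $L(R)\subseteq L_{\mathbf w}(R)$ for all $R$. Both methods satisfy P1, so they are equal.

*Uniqueness.* Suppose two schemes give the same method and agree before stage $i$. Let $B$ be the stage-$i$ form of either one. If $v\in Z_{\mathcal V_i}$ and $B(v,v)>0$, Proposition 2(b) gives $\lambda_v=B(v,\cdot)/B(v,v)$.

Each of the two quadratic forms vanishes only on a proper subspace of $Z_{\mathcal V_i}$, so both are positive at some $x$. Given $z\in Z_{\mathcal V_i}$, take a copy $x_1$ of $x$ separated from $z$. Then $B(x_1,z)=0$, and
$$\lambda_{x_1+z}(x_1)=\frac{B(x,x)}{B(x,x)+B(z,z)}.$$
The left side depends only on the method. The two forms are therefore proportional on $Z_{\mathcal V_i}$, and by Proposition 5(b) their normalized weights are equal.

Finally, there is exactly one scheme if $|\mathcal U|\le1$, and there are infinitely many otherwise. ■

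Schemes with several stages are lexicographic limits of one-stage schemes. For $\epsilon>0$, the weights $w(\epsilon)=\sum_i\epsilon^{i-1}w^i$ form a one-stage scheme after normalization. For $z\in Z_{\mathcal V_i}$, the functional $\epsilon^{1-i}B_{w(\epsilon)}(z,\cdot)$ tends to $B_{w^i}(z,\cdot)$ as $\epsilon\to0$. So all limits of vectors in $L_{w(\epsilon)}(R)$ lie in $L_{\mathbf w}(R)$. These spaces have the same dimension, and hence $L_{w(\epsilon)}(R)\to L_{\mathbf w}(R)$.

The properties that LaMotte (2024) proved for Type III\* hold for every method in Proposition 6. In a table $\Omega$ containing the design, the target ANOVA effect is $A=g(\mathrm{sp}(H_{\mathcal W\setminus\mathcal U}))$. By (6), $A$ is orthogonal to $Z\cap g(\mathbb R^\Omega)$ under every $B_w$. So its estimable part $A\cap R$ is tested. By P1, $\dim L(R)\le\dim A$, and therefore $L(R)=A$ if all of $A$ is estimable.

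The invariance properties follow from Proposition 2(a). Without covariates, $R$ does not depend on the positive cell sample sizes. Nor is $R$ changed by covariates whose span meets the span of the dummy variables only in $0$.

## 5 What Empty Cells Alone Determine

Covariates were used above to make every subspace $R$ occur. In this section the method is defined, and P1, P2, and P3′ are required, only for designs without covariates. The model is saturated, so that $\mathcal J$ consists of all effects. If $T=\{1,\dots,f\}$, then $Z=\{0\}$ and P1 leaves no choice. Assume therefore that $1\le|T|\le f-1$.

Identify $g(c)$ with $c$. Then $F$ consists of the arrays that sum to zero over each factor in $T$, and $\mathcal U=\{S:S\supsetneq T\}$. A design whose set of nonempty cells is $D$ has $R=F\cap\mathbb R^D$. By P1 and P2, its hypothesis $L(D)$ depends only on $D$. Write $Z(D)=Z\cap\mathbb R^D$. No one-factor effect is in $\mathcal U$, so
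$$\text{the indicator of any level of any factor is orthogonal to } Z. \tag{7}$$

It is convenient first to extend the method from $F$ to all arrays.

**Proposition 7.** *If $L$ satisfies P1, P2, and P3′, there are subspaces $M(D)$ such that, for every finite $D$, every $\tilde D\subseteq D$, and every relabeling $\sigma$,*
$$\mathbb R^D=M(D)\oplus Z(D),\qquad M(D)\cap\mathbb R^{\tilde D}\subseteq M(\tilde D),$$
$$M(\sigma D)=\sigma M(D),\qquad L(D)=M(D)\cap F.$$

**Proof.** A *slice* is a combination $x$ of levels of the factors outside $T$. For each slice that meets $D$ and each $k\in T$, choose an extra level $n_k(x)$ of factor $k$. Choose these levels to be absent from $D$ and distinct for distinct slices.

For a cell $u\in D$ in slice $x$, let $\iota(e_u)$ be the product array with $k$-th term $e_{u_k}-e_{n_k(x)}$ for $k\in T$ and $e_{u_k}$ otherwise. Extend $\iota$ linearly, and let $D^+$ be the union of the supports of the $\iota(e_u)$. The restriction of $\iota c$ to $D$ is $c$, so $\iota$ is injective. If $c\in F\cap\mathbb R^D$, then $\iota c=c$, because every other term in the expansion of $\iota c$ involves summing $c$ over a factor in $T$.

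The image of $\iota$ lies in $F\cap\mathbb R^{D^+}$, and it is all of that space. Indeed, for $c$ in that space, $c-\iota(c|_D)$ lies in $F$ and is supported on cells with extra levels. Suppose it is not zero. Choose a cell in its support with the fewest extra levels, and sum over a factor in which that cell has an extra level. The other cells of $D^+$ in this sum have fewer extra levels, so the sum is not zero. This contradicts membership in $F$.

Also $Z(D^+)=Z(D)$. A cell of $D^+$ with an extra level is the only cell of $D^+$ with its $T$-coordinates, so a zero $T$-margin forces a zero entry there.

Define $M(D)=\iota^{-1}L(D^+)$. P1 gives the direct sum. P3′ shows that $M(D)$ does not depend on the extra levels chosen, and that $M(\sigma D)=\sigma M(D)$. P2, with the same extra levels used for $\tilde D$, gives the inclusion. Finally, P2 applied to $D\subseteq D^+$ gives $M(D)\cap F\subseteq L(D)$. Both are complements of $Z(D)$ in $F\cap\mathbb R^D$, so they are equal. ■

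For real weights $w$ on $\mathcal U$, of any signs, put
$$M_w(D)=\{c\in\mathbb R^D:B_w(z,c)=0\text{ for all }z\in Z(D)\},\qquad L_w(D)=M_w(D)\cap F.$$

**Proposition 8.** *Let $M$ be as in Proposition 7. Let $\Omega$ be a table on which the numbers $\gamma_S$ in (6) are nonzero for all $S\in\mathcal U$. Suppose $M(D)\subseteq M_w(D)$ whenever $D$ is $\Omega$ with at most one cell removed. Then $M(D)=M_w(D)$ for all $D\subseteq\Omega$.*

**Proof.** Let $m=\dim Z(\Omega)^\perp$, with complements taken in $\mathbb R^\Omega$. The matrix $Q$ maps $Z(\Omega)=\mathrm{sp}(H_{\mathcal U})$ bijectively onto itself. So $M_w(\Omega)=Z(\Omega)^\perp$, and this equals $M(\Omega)$ by dimension.

If one cell is removed, then $\dim Z(D)=\dim Z(\Omega)-1$, and so $\dim M(D)=m$. The space $[QZ(D)]^\perp$ has dimension $m+1$ and contains the constant array. Its intersection with $\mathbb R^D$, which is $M_w(D)$, therefore has dimension $m$. Equality follows in this case too.

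Proceed by induction on the size of $E=\Omega\setminus D$, with $|E|\ge2$. Since $\dim M_w(D)\ge|D|-\dim Z(D)=\dim M(D)$, it suffices to show that $M_w(D)\subseteq M(D)$. For $u\in E$ let
$$K_u=M_w(D\cup\{u\})\cap\mathbb R^D.$$
By induction and Proposition 7, $K_u\subseteq M(D)$. Adding a cell increases the dimension of $Z(D)$ by at most 1, so $K_u$ is a subspace of $M_w(D)$ of codimension at most 1. The proof is finished unless all the $K_u$ are the same hyperplane $K$ of $M_w(D)$.

In that case each $Z(D\cup\{u\})$ contains an array with entry 1 at $u$. These arrays and $Z(D)$ span $Z(\Omega)$. It follows that $K\subseteq M_w(\Omega)=Z(\Omega)^\perp$ and that $|D|-\dim Z(D)=m$. Thus $\dim K\ge m-1$.

But the members of $K$ vanish at two distinct cells of $E$. By (7), the evaluations at two distinct cells are linearly independent on $Z(\Omega)^\perp$. Hence $\dim K\le m-2$, a contradiction. ■

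Let $\Omega_2=\{1,2\}^f$, $o=(1,\dots,1)$, and $D^\circ=\Omega_2\setminus\{o\}$. Let $h^S$ be the usual $\pm1$ array for effect $S$ on $\Omega_2$, with value 1 at $o$. The space $F\cap\mathbb R^{D^\circ}$ consists of the combinations of the $h^S$, $S\supseteq T$, whose coefficients sum to zero. By P1, $L(D^\circ)$ is spanned by a single contrast
$$c^\circ=h^T-\sum_{S\in\mathcal U}\kappa_Sh^S,\qquad \sum_{S\in\mathcal U}\kappa_S=1.$$
Call the method *regular* if every $\kappa_S$ is nonzero. Call real weights $w$ *nondegenerate* if $B_w$ is nondegenerate on every $Z(D)$.

**Proposition 9.** *In the saturated model with $1\le|T|\le f-1$, consider methods defined for all designs without covariates. The regular methods that satisfy P1, P2, and P3′ are exactly the $L_w$ with $w$ nondegenerate. The weights are determined, up to a common multiple, by*
$$\sum_{\tilde S\supseteq S}2^{\,f-|\tilde S|}\,w_{\tilde S}=1/\kappa_S,\qquad S\in\mathcal U. \tag{8}$$
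*In particular, any method that satisfies P1, P2, and P3′ and agrees with Type III\* on $D^\circ$ agrees with it on every design without covariates. If $|T|=f-1$, agreement on $D^\circ$ is automatic.*

**Proof.** If $w$ is nondegenerate, then $L_w$ satisfies P1, and it clearly satisfies P2 and P3′. On $\Omega_2$, the left side of (8) is $\gamma_S$, which is nonzero by nondegeneracy. For $S,\tilde S\in\mathcal U$, the array $h^S-h^{\tilde S}$ lies in $Z(D^\circ)$, so $\gamma_S\kappa_S=\gamma_{\tilde S}\kappa_{\tilde S}$. The $\kappa_S$ sum to 1, so none is zero, and (8) holds up to a common multiple.

Conversely, let $L$ be regular and satisfy the three properties. Define $w$ by the triangular system (8), and take $M$ from Proposition 7.

*Step 1: $M(D)=M_w(D)$ whenever $D$ has at most two levels of each factor.*

Let $\tau_k$ exchange levels 1 and 2 of factor $k$. On $\Omega_2$, each $H_S$ is a product of the operators $(I\pm\tau_k)/2$. Since $M(\Omega_2)$ is invariant under them, it is spanned by some of the $h^S$. It is a complement of $Z(\Omega_2)$, so it equals $Z(\Omega_2)^\perp=M_w(\Omega_2)$.

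By Proposition 7, $M(D^\circ)$ contains both $Z(\Omega_2)^\perp\cap\mathbb R^{D^\circ}$ and $c^\circ$. Since $c^\circ\notin Z(\Omega_2)^\perp$, a count of dimensions shows that they span it. For $z\in Z(D^\circ)$, (6) and (8) give
$$B_w(z,c^\circ)=-\sum_{S\in\mathcal U}z'h^S=-\sum_{\text{all }S}z'h^S=-2^fz(o)=0.$$
So $M(D^\circ)\subseteq M_w(D^\circ)$. Proposition 8 and relabeling complete the step.

*Step 2: if $S\in\mathcal U$ and a copy $d$ of $d^S$ is supported in $D$, then $B_w(d,\cdot)$ vanishes on $M(D)$.*

By relabeling, take $d=d^S$. Let $C$ be its support and $\varphi=B_w(d,\cdot)$. Suppose the claim is false, and choose $D\supseteq C$ minimal such that $\varphi$ is not zero on $M(D)$.

For $u\in D\setminus C$, minimality and Proposition 7 show that $\varphi$ vanishes on $\{c\in M(D):c(u)=0\}$. Hence evaluation at $u$ is a multiple of $\varphi$ on $M(D)$.

Call a level *new* if it occurs in $D$ but not in $C$. The indicator in $\mathbb R^D$ of a new level is supported in $D\setminus C$. As a functional it is therefore a multiple of $\varphi$ on $M(D)$, and by (7) it vanishes on $Z(D)$. Since $\mathbb R^D=M(D)\oplus Z(D)$, all these indicators are proportional, and so they are equal. Every cell of $D\setminus C$ has a new level, because $C$ is a product set. Consequently each new level is shared by all cells of $D\setminus C$, and each factor has at most one new level.

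If no factor in $S$ has a new level, then $D$ has at most two levels of each factor, and Step 1 gives a contradiction. If some $k\in S$ has a new level, then $\tau_k$ fixes each cell of $D\setminus C$, preserves $C$, and negates $d$. For $c\in M(D)$ it follows that
$$c-\tau_kc\in M(D)\cap\mathbb R^C\subseteq M(C).$$
By Step 1, $2\varphi(c)=\varphi(c-\tau_kc)=0$, which is again a contradiction.

*Step 3: if $D$ is a table $\Omega$ with at most one cell removed, then $Z(D)$ is spanned by the copies of the $d^S$, $S\in\mathcal U$, that are supported in $D$.*

For $D=\Omega$ this is Proposition 5(a). For $D=\Omega\setminus\{u\}$, let $Y$ be the span in question. A copy whose support contains $u$ is, up to sign, the product array with $k$-th term $e_{u_k}-e_{v_k}$ for $k\in S$ and $e_{u_k}$ otherwise, where $v_k\ne u_k$. Changing one $v_k$, or adding one factor to $S$, changes this array by a member of $Y$. So all these arrays are congruent modulo $Y$, and $Y$ has codimension at most 1 in $Z(\Omega)$. Since $Y\subseteq Z(D)\subsetneq Z(\Omega)$, it follows that $Y=Z(D)$.

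*Step 4: conclusion.*

On the table $\{1,\dots,a\}^f$, each $\gamma_S$ with $S\in\mathcal U$ is a polynomial in $a$. It is nonzero at $a=2$ by (8), and hence for all large $a$. By Steps 2 and 3, Proposition 8 applies to all such large tables. Thus $M(D)=M_w(D)$ for every finite $D$. This gives $L=L_w$. It also gives $M_w(D)\cap Z(D)=\{0\}$, which is nondegeneracy.

Type III\* is $L_w$ with all weights equal to 1, so it is regular. A method that agrees with it on $D^\circ$ has the same $\kappa_S$, and therefore the same weights. If $|T|=f-1$, there is only one $\kappa_S$, and it equals 1. ■

For each of the countably many sets $D$, the determinant of $B_w$ on $Z(D)$ is a polynomial in $w$ that is nonzero when all weights are 1. So almost every real $w$ is nondegenerate. When $|T|\le f-2$, empty cells alone therefore permit weights of mixed signs. It is the covariates in Proposition 6 that force the weights to be nonnegative.

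## 6 Summary, Examples, and Conclusion

Adjustment, heredity, and symmetry in the columns of $X_2$ are necessary and sufficient for a method to be Type III\* in the general linear model. In DV models with covariates, symmetry in the levels alone leaves exactly the freedom of a weighting scheme. That scheme does not depend on the numbers of levels, the sample sizes, the empty cells, or the covariates.

As a first example, take the saturated $3\times3$ model with empty diagonal cells from LaMotte (2024). No ANOVA main-effect contrast is estimable. The Type III\* contrasts for factor A are spanned by
$$\eta_{12}+\eta_{13}-\eta_{23}-\eta_{32}\quad\text{and}\quad\eta_{21}+\eta_{23}-\eta_{13}-\eta_{31}.$$
By Proposition 9, every method for the saturated two-factor model that satisfies P1, P2, and P3′ tests exactly these. The lagniappe contrasts are forced in the same way for every other two-factor pattern of empty cells, connected or not.

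As a second example, take the A effect in the saturated $2\times2\times2$ model with cell $(1,1,1)$ empty. Put $\delta_{jk}=\eta_{1jk}-\eta_{2jk}$, and let $w_{AB}=w_{AC}=t\,w_{ABC}$ with $t\ge0$. By (8), $(\kappa_{AB},\kappa_{AC},\kappa_{ABC})=(1,1,1+2t)/(3+2t)$. The tested contrast is then proportional to
$$(1+t)(\delta_{12}+\delta_{21})+\delta_{22}.$$

| Weights | Contrast tested |
|---|---|
| $t=0$ | $\delta_{12}+\delta_{21}+\delta_{22}$ |
| $t=1$ (Type III\*) | $2\delta_{12}+2\delta_{21}+\delta_{22}$ |
| $t\to\infty$ (two stages) | $\delta_{12}+\delta_{21}$ |

All three methods satisfy P1, P2, and P3′, and all test the ANOVA A effect whenever it is estimable. The first contrast is also what Type III\* itself tests if the combinations of B and C are coded as the levels of a single factor.

Some cases are not settled here. Among methods defined only for designs without covariates, the irregular ones and those for unsaturated models are not classified. The proofs also use designs of unbounded size, so they do not cover methods defined for just one table.

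For methods that apply to designs of every size, Goodnight's question now has a conditional answer. Anyone who accepts P1, P2, and P3′ must use Type III\* for the factor effects in the saturated two-factor model. For factor effects in general DV models with covariates, the only thing left to agree on is a weighting scheme, and Type III\* is the choice of equal weights on the containing effects.

## References

Csiszár, I. (1991). Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Annals of Statistics* 19, 2032–2066.

Goodnight, J. H. (1976). The General Linear Models procedure. In *Proceedings of the First International SAS User's Group*. Cary, NC: SAS Institute.

Kakutani, S. and G. W. Mackey (1944). Two characterizations of real Hilbert space. *Annals of Mathematics* 45, 50–58.

LaMotte, L. R. (2017). Deconstructing Type III. arXiv:1708.06483.

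LaMotte, L. R. (2020). A formula for Type III sums of squares. *Communications in Statistics – Theory and Methods* 49. arXiv:1804.00545.

LaMotte, L. R. (2024). Essential properties of Type III\* methods. arXiv:2402.19029.

Luce, R. D. (1959). *Individual Choice Behavior*. New York: Wiley.

Milliken, G. A. and D. E. Johnson (1984). *Analysis of Messy Data, Volume 1: Designed Experiments*. New York: Van Nostrand Reinhold.

Nash, J. F. (1950). The bargaining problem. *Econometrica* 18, 155–162.

SAS Institute. The four types of estimable functions. In *SAS/STAT 14.2 User's Guide*. Cary, NC.

Yates, F. (1934). The analysis of multiple classifications with unequal numbers in the different classes. *Journal of the American Statistical Association* 29, 51–66.
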